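\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}[theor]{Proposition}
\newtheorem{lema}[theor]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\Box$\medskip}

\begin{document}
\title{Maximal Topological Entropy of Controlled Polyhedral Sweeping Processes with Small Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-0.5in}

{\bf Abstract.} We ask how much dynamical complexity a time delay can add to a controlled sweeping process. Let the constraint set be a fixed polytope with nonempty interior in $\R^n$, let the perturbation be Lipschitz with constants $a,b>0$ in the current and delayed states, and let the delay be Lipschitz and nonincreasing with limit $\tau$. We prove that the supremum of the topological entropy over all such perturbations and all controls equals $(n-1)(a+b)$ if $\tau=0$. It equals $n\lambda$, where $\lambda=a+be^{-\lambda\tau}$, if $\tau$ is positive and below a threshold depending on $a$, $b$, and the polytope. The supremum thus jumps by $a+b$ at zero delay. The second formula can fail for large delays, but the bound $n(a+b)$ holds for nonincreasing delays of any size and for uniformly bounded, Lipschitz moving convex sets. We also show that on every convex polygon, every positive constant delay admits autonomous sweeping processes with entropy arbitrarily close to $a$ or larger.

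\section{Introduction}

Sweeping processes, which go back to Moreau \cite{moreau}, describe a point kept inside a moving set by forces normal to its boundary; see \cite{BT} for their theory and applications. Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson, and R\'ios \cite{MNNOR} studied the controlled process with a delayed perturbation
\begin{equation}\tag{$\mathcal P$}
\begin{aligned}
-\dot x(t)&\in N_{C(t)}\big(x(t)\big)+g\big(t,x(t),x(t-\delta(t)),u(t)\big),\quad u(t)\in U\quad\mbox{a.e. }t\ge0,\\
x(t)&\in C(t)\subset\R^n\;\mbox{ for }t\ge0,\qquad x(t)=\phi(t)\;\mbox{ for }t\in[-\Delta,0].
\end{aligned}
\end{equation}
For a fixed polyhedron and a bounded time interval, they approximate its solutions by those of discrete-time systems, in order to replace an infinite-dimensional model with a finite-dimensional one. This suggests a quantitative question: {\em how many approximating trajectories are needed on a long time interval, and how much of this number is due to the delay?}

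We use the following {\em standing assumptions}, in which $a,b,\Delta>0$.

{\bf(C)} The sets $C(t)$ are nonempty, closed, uniformly bounded, and $\ell$-Lipschitz in $t$ for the Hausdorff distance. They are $r$-prox-regular, i.e., $\la\zeta,y-x\ra\le\|\zeta\|\|y-x\|^2/(2r)$ for $x,y\in C(t)$ and every proximal normal $\zeta\in N_{C(t)}(x)$. Convex sets correspond to $r=\infty$.

{\bf(H1)} The set $U\subset\R^d$ is nonempty and compact, $g$ is continuous, $g(\cdot,0,0,\cdot)$ is bounded, and
$$
\|g(t,x,y,u)-g(t,x',y',u)\|\le a\|x-x'\|+b\|y-y'\|\quad\mbox{for }t\ge0,\;u\in U,\;x,x',y,y'\in\R^n.
$$

{\bf(H2)} The delay $\delta\colon[0,\infty)\to[0,\Delta]$ is Lipschitz and nonincreasing. We put $\tau:=\lim_{t\to\infty}\delta(t)$.

Each measurable control and each Lipschitz history with $\phi(0)\in C(0)$ then generate a unique trajectory \cite{E}. By \cite[Proposition~1]{ET}, its normal component $\zeta:=-\dot x-g$ satisfies
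\begin{equation}\label{normal}
\|\zeta(t)\|\le\big\|g\big(t,x(t),x(t-\delta(t)),u(t)\big)\big\|+\ell\quad\mbox{a.e.}
\end{equation}

Fix a control $u(\cdot)$, and let $\mathcal T_R$ be the set of trajectories whose histories are $R$-Lipschitz and bounded by $R$. A family of arcs is {\em $\e$-separated} on an interval if any two of them are more than $\e$ apart at some time in it. Let $S(T,\e,R)$ be the largest size of a subset of $\mathcal T_R$ that is $\e$-separated on $[0,T]$. The least number of arcs needed to approximate all of $\mathcal T_R$ within $\e$ on $[0,T]$ lies between $S(T,2\e,R)$ and $S(T,\e,R)$. Its growth is therefore measured by the {\em topological entropy} (cf.\ \cite{KH,KS})
$$
h(g,u):=\sup_{\e,R>0}\;\limsup_{T\to\infty}\frac1T\log S(T,\e,R).
$$
For given $C(\cdot),a,b,\delta$, let $\mathcal H$ be the supremum of $h(g,u)$ over all $U$ and $g$ satisfying (H1) and all measurable controls. Let $\lambda(\tau)\in(a,a+b]$ be the unique real root of $\lambda=a+be^{-\lambda\tau}$. Our main result, Theorem~\ref{main}, states that for a fixed polytope $C$ with nonempty interior there is $\tau_0=\tau_0(C,a,b)>0$ such that
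\begin{equation}\label{formula}
\mathcal H=\begin{cases}(n-1)(a+b)&\mbox{if }\;\tau=0,\\ n\lambda(\tau)&\mbox{if }\;0<\tau<\tau_0.\end{cases}
\end{equation}
Since $\lambda(\tau)\to a+b$ as $\tau\downarrow0$, {\em an arbitrarily small persistent delay is worth exactly one more dimension of the state space}.

The jump comes from the interaction of the delay with the constraint. The well-posedness proof in \cite{MNNOR} bounds the distance between two arcs at time $t-\delta(t)$ by their distance at time $t$. Such an inequality is false in general, although existence and uniqueness are unaffected. For unconstrained Lipschitz equations with small delay, it does hold up to a constant factor for solutions bounded on the whole line. Indeed, by the Ryabov--Driver theory \cite{Ch,D}, these solutions obey an ordinary differential equation in $\R^n$. A sweeping process, however, can bring two trajectories to the same point while their recent pasts differ. The delayed term can then write a noninjective function of the erased state back into the system. Without a delay, one of the $n$ coordinates has to serve as temporary storage for this operation.

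We now discuss earlier work. For $L$-Lipschitz ordinary differential equations, the entropy bound $nL$ is classical; see \cite[Theorem~3.2.9]{KH}, and \cite{LM} for its meaning as a data rate. Farmer \cite{F} observed numerically that the entropy of a delay equation stays bounded as the delay grows. The closest result to our upper estimates is due to Matveev, Proskurnikov, Pogromsky, and Fridman \cite{MPPF}, who obtained delay-independent bounds for discrete-time systems by a small-gain argument. Entropy and dimension estimates through Lyapunov exponents and adapted metrics are developed in \cite{An,AR,Th}, with \cite{An} treating delay equations. They rely on linearization, which is unavailable for ($\mathcal P$). On the side of examples, Sieber and Kowalczyk \cite{SK} showed that singular perturbations can create small-scale chaos in systems with sliding. We know of no earlier entropy estimate for delayed sweeping processes, and both cases of \eqref{formula} appear to be new.

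Section~2 proves a counting lemma that needs no linearization and derives from it a delay-independent estimate for prox-regular sets. Section~3 establishes the two upper estimates in \eqref{formula}. Section~4 constructs processes showing that they are exact. Section~5 treats autonomous planar processes, and Section~6 lists some remaining questions.

\section{Delay-Independent Entropy Estimates}

We begin with a reduction used in all the upper estimates. By \eqref{normal}, the arcs in $\mathcal T_R$ are uniformly bounded and have a common Lipschitz constant $V$. Given $t_0\ge0$ and $\e_0\in(0,\e]$, the Arzel\`a--Ascoli theorem splits $\mathcal T_R$ into finitely many {\em initial classes} of diameter at most $\e_0$ in the uniform norm on $[-\Delta,t_0]$. Their number does not depend on $T$. It therefore suffices to count $\e$-separated subsets of one class, whose members can only be separated after time $t_0$.

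The next lemma says that expansion in only $n$ directions of a Hilbert space produces no more entropy than it does in $\R^n$. The use of Fourier positivity for Gaussian sums is familiar from packing and lattice problems; see, e.g., \cite{Ba}.

\begin{lema}\label{count}
Let $\Lambda'>\Lambda\ge1$ and $\e,D>0$. Let $S$ be a finite set, and consider mappings $\xi_k\colon S\to\R^n$ and $\eta_k\colon S\to H_k$, $k=0,\ldots,K$, where the $H_k$ are Hilbert spaces. For $x,x'\in S$ put
$$
p_k:=\|\xi_k(x)-\xi_k(x')\|^2,\qquad q_k:=\|\eta_k(x)-\eta_k(x')\|^2.
$$
Suppose that all pairs satisfy $p_0+q_0\le D$ and
\begin{equation}\label{rec}
p_{k+1}+q_{k+1}\le\Lambda^2p_k+q_k\quad\mbox{for }k<K,
\end{equation}
and that $\max_{k<K}p_k\ge\e^2$ whenever $x\ne x'$. Then $|S|\le c(\Lambda')^{nK}$, where $c$ depends only on $n,\Lambda,\Lambda',\e,D$.
\end{lema}
{\bf Proof}. Pick $\Lambda_1\in(\Lambda,\Lambda')$ and put $\gamma:=\Lambda_1^2-\Lambda^2$. For $M>0$ define
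$$
\Psi_k:=p_k+q_k+\gamma\sum_{j<k}p_j,\qquad Z_k:=\sum_{x,x'\in S}e^{-M\Psi_k}.
$$

{\bf Step~1:} {\em Estimating $Z_K$ from below}. For $s>0$ and $z\in\R^n$ we have
$$
s^{n/2}e^{-s\|z\|^2}=(4\pi)^{-n/2}\int_{\R^n}e^{-\|\omega\|^2/(4s)}e^{i\la\omega,z\ra}\,d\omega.
$$
The function $\Psi_k-p_k$ is the squared distance between the images of $x$ and $x'$ in a Hilbert space. The same Fourier formula, applied in the finite-dimensional span of the image of $S$, shows that the matrix $W(x,x'):=e^{-M(\Psi_k-p_k)}$ is positive semidefinite. Hence the bracket in
$$
s^{n/2}\sum_{x,x'}We^{-sp_k}=(4\pi)^{-n/2}\int_{\R^n}e^{-\|\omega\|^2/(4s)}\Big[\sum_{x,x'}W(x,x')e^{i\la\omega,\xi_k(x)\ra}e^{-i\la\omega,\xi_k(x')\ra}\Big]d\omega
$$
is nonnegative, and so the left-hand side is nondecreasing in $s$. By \eqref{rec}, we have $\Psi_{k+1}\le\Lambda_1^2p_k+(\Psi_k-p_k)$. Comparing $s=M\Lambda_1^2$ with $s=M$ gives $Z_{k+1}\ge\Lambda_1^{-n}Z_k$. Therefore
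$$
Z_K\ge\Lambda_1^{-nK}e^{-MD}|S|^2.
$$

{\bf Step~2:} {\em Estimating $Z_K$ from above}. Fix $x$ and let $\e_1:=\e/(2\sqrt n)$. Assign to $x'$ the vector $I(x')\in\Z^{nK}$ obtained by rounding toward zero all coordinates of $(\xi_k(x')-\xi_k(x))/\e_1$, $k<K$. Two numbers with the same rounding differ by less than $2$, so the separation assumption makes $I$ injective. Moreover, $\Psi_K\ge\gamma\e_1^2\|I(x')\|^2$. Thus
$$
Z_K\le|S|\,\vartheta^{nK},\qquad\vartheta:=\sum_{j\in\Z}e^{-M\gamma\e_1^2j^2}.
$$
The two steps give $|S|\le e^{MD}(\vartheta\Lambda_1)^{nK}$. Since $\vartheta\to1$ as $M\to\infty$, we can choose $M$ with $\vartheta\Lambda_1\le\Lambda'$. \h

We apply the lemma with a Lyapunov--Krasovskii functional. The monotonicity of the delay enters through the inequality $1-\dot\delta\ge1$. From now on we write $v_\delta(t):=v(t-\delta(t))$.

\begin{theor}\label{general}
Assume {\rm(C)}, {\rm(H1)}, and {\rm(H2)}, and let $G$ bound $\|g(t,x,y,u)\|$ for all $t$, $u$, and $x,y\in\bigcup_sC(s)$. Then every control satisfies
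$$
h(g,u)\le n\Big(a+b+\frac{G+\ell}{r}\Big).
$$
In particular, $h(g,u)\le n(a+b)$ if the sets $C(t)$ are convex.
\end{theor}
{\bf Proof}. Let $v=x-x'$ be the difference of two trajectories, and let $\mu:=2a+b+2(G+\ell)/r$. Prox-regularity, \eqref{normal}, and (H1) give
$$
\frac{d}{dt}\|v\|^2\le\mu\|v\|^2+b\|v_\delta\|^2\quad\mbox{a.e. }t\ge\Delta.
$$
Fix $\e$, $R$, and $b'>b$. Choose $\sigma>0$ so small that $4V\sigma\le\e$ and $\Lambda^2b\le b'$, where $\Lambda^2:=(1+b'\sigma)e^{\mu\sigma}$. Put $t_k:=\Delta+k\sigma$ and
$$
p_k:=\|v(t_k)\|^2,\quad q_k:=b'\int_{t_k-\delta(t_k)}^{t_k}\|v\|^2dt,\quad J_k:=\int_{t_k-\delta(t_k)}^{t_{k+1}-\delta(t_{k+1})}\|v\|^2dt\ge\int_{t_k}^{t_{k+1}}\|v_\delta\|^2dt.
$$
Gronwall's inequality yields $\|v\|^2\le e^{\mu\sigma}(p_k+bJ_k)$ on $[t_k,t_{k+1}]$. Consequently,
$$
p_{k+1}+q_{k+1}=p_{k+1}+b'\int_{t_k}^{t_{k+1}}\|v\|^2dt+q_k-b'J_k\le\Lambda^2(p_k+bJ_k)+q_k-b'J_k\le\Lambda^2p_k+q_k.
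$$
Let $K$ be the first index with $t_K\ge T$. Two members of one initial class satisfy $p_0+q_0\le(1+b'\Delta)\e^2$. If they are $\e$-separated on $[0,T]$, then $\|v(t_k)\|\ge\e-2V\sigma\ge\e/2$ for some $k<K$. Lemma~\ref{count} with $\Lambda'\downarrow\Lambda$ gives
$$
\limsup_{T\to\infty}\frac1T\log S(T,\e,R)\le\frac n\sigma\log\Lambda\le\frac n2(b'+\mu).
$$
It remains to let $b'\downarrow b$. \h

\begin{rem}
The estimate survives discretization. Let $C$ be compact and convex with projection $\Pi_C$, and consider the scheme $x^{k+1}=\Pi_C\big(x^k-\sigma g(k\sigma,x^k,x^{k-j},u^k)\big)$ with fixed controls and bounded initial data. Differences of solutions satisfy $\|v^{k+1}\|\le(1+\sigma a)\|v^k\|+\sigma b\|v^{k-j}\|$. By the Cauchy--Schwarz inequality, \eqref{rec} holds with
$$
\Lambda=1+\sigma(a+b),\qquad p_k=\|v^k\|^2,\qquad q_k=\Lambda\sigma b\sum_{i=k-j}^{k-1}\|v^i\|^2.
$$
Thus the entropy per unit time is at most $n\sigma^{-1}\log\Lambda\le n(a+b)$ for every step $\sigma$ and every delay $j$.
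\end{rem}

\section{Sharp Upper Estimates for Polyhedral Processes}

For the rest of the paper, $C(t)\equiv C$ is a bounded polyhedron with nonempty interior,
\begin{equation}\label{poly}
C=\big\{x\in\R^n\;\big|\;\la x_*^j,x\ra\le c_j,\;j=1,\ldots,m\big\},\qquad\|x_*^j\|=1,
\end{equation}
and (H1), (H2) are in force. We first show that the facets cannot move the difference of two trajectories far without shortening it. This is a perturbed continuous-time analog of an inequality for products of orthogonal projections studied by Kirchheim, Kopeck\'a, and M\"uller \cite{KKM}.

\begin{lema}\label{osc}
There is $\Theta>0$, depending only on $x_*^1,\ldots,x_*^m$, with the following property. Let $z\colon[s_0,s_1]\to\R^n$ be absolutely continuous with $\dot z=\psi-\nu$ and $\psi\in L^1$. Suppose that for a.e.\ $t$ there are numbers $\nu_j$ such that
\begin{equation}\label{sign}
\nu(t)=\sum_{j=1}^m\nu_jx_*^j\quad\mbox{and}\quad\nu_j\la x_*^j,z(t)\ra\ge0\;\mbox{ for all }j.
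\end{equation}
Then
$$
\max_{t\in[s_0,s_1]}\|z(t)-z(s_0)\|^2\le\Theta\Big[\int_{s_0}^{s_1}\la\nu,z\ra\,dt+\Big(\int_{s_0}^{s_1}\|\psi\|\,dt\Big)^2\Big].
$$
\end{lema}
{\bf Proof}. For $J\subset\{1,\ldots,m\}$, let $Y_J$ be the orthogonal complement of $\{x_*^j\mid j\in J\}$. By the equivalence of norms on $Y_J^\perp$, there is $\kappa\ge1$ such that ${\rm dist}(y,Y_J)\le\kappa\max_{j\in J}|\la x_*^j,y\ra|$ for all $y$ and all nonempty $J$.

Take any $\omega>0$ such that $\omega^2$ is at least the bracket in the statement, and put $\rho_i:=4\omega(12\kappa)^i$ for $i=0,\ldots,m$. The $m+1$ intervals $(\rho_i/(4\kappa),3\rho_i]$ are disjoint. Hence one of them, say with $\rho_i=\rho$, contains none of the $m$ numbers $|\la x_*^j,z(s_0)\ra|$. Let $J$ consist of the indices for which this number is at most $\rho/(4\kappa)$, and let $\bar z$ be the projection of $z(s_0)$ onto $Y_J$. Then $\|z(s_0)-\bar z\|\le\rho/4$.

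Suppose that $\|z-\bar z\|\le\rho$ on $[s_0,t]$. On this interval, $\la x_*^j,z-\bar z\ra=\la x_*^j,z\ra$ for $j\in J$, while for $j\notin J$ we have
$$
|\la x_*^j,z\ra|\ge3\rho-\tfrac54\rho\ge\rho\ge|\la x_*^j,z-\bar z\ra|.
$$
Thus \eqref{sign} implies $|\la\nu,z-\bar z\ra|\le\la\nu,z\ra$ a.e. Since $\omega\le\rho/4$, integration gives
$$
\tfrac12\|z(t)-\bar z\|^2\le\tfrac1{32}\rho^2+\rho\omega+\omega^2\le\tfrac{11}{32}\rho^2<\tfrac12\rho^2.
$$
By continuity, $\|z-\bar z\|$ never reaches $\rho$. Therefore $\|z(t)-z(s_0)\|\le5\rho/4\le5(12\kappa)^m\omega$ for all $t$, and we may take $\Theta:=25(12\kappa)^{2m}$. \h

The threshold in \eqref{formula} is
\begin{equation}\label{tau0}
\tau_0:=\min\Big\{\frac1{2(a+b)},\;\frac1{10\,\Theta b}\Big\}.
\end{equation}

\begin{theor}\label{small}
If $C$ is the polytope \eqref{poly} and $\tau<\tau_0$, then $h(g,u)\le n\lambda(\tau)$ for every control.
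\end{theor}
{\bf Proof}. Write $\lambda:=\lambda(\tau)$ and $\beta:=be^{-\lambda\tau}$, so that $\lambda=a+\beta$.

{\bf Step~1:} {\em A dissipation inequality}. Take two trajectories $x,x'$ with normal components $\zeta,\zeta'$, and put
$$
z(t):=e^{-\lambda t}\big(x(t)-x'(t)\big),\qquad\nu:=e^{-\lambda t}(\zeta-\zeta'),\qquad\psi:=\dot z+\nu.
$$
We have $\zeta=\sum_j\mu_jx_*^j$, where $\mu_j\ge0$ vanishes unless $\la x_*^j,x\ra=c_j$. Hence $\mu_j\la x_*^j,x-x'\ra\ge0$. Adding the corresponding inequalities for $\zeta'$ verifies \eqref{sign}.

Since $\delta(t)\ge\tau$, assumption (H1) gives $\|\psi+\lambda z\|\le a\|z\|+\beta\|z_\delta\|$. By the Cauchy--Schwarz inequality, $\|\psi+\lambda z\|^2\le\lambda(a\|z\|^2+\beta\|z_\delta\|^2)$. Expanding the square, we get
$$
2\la\psi,z\ra\le\beta\big(\|z_\delta\|^2-\|z\|^2\big)-\lambda^{-1}\|\psi\|^2.
$$
As $\dot\delta\le0$, the function $Q(t):=\|z(t)\|^2+\beta\int_{t-\delta(t)}^t\|z\|^2ds$ therefore satisfies
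\begin{equation}\label{diss}
\dot Q\le-\lambda^{-1}\|\psi\|^2-2\la\nu,z\ra\le0\quad\mbox{a.e.}
\end{equation}

{\bf Step~2:} {\em Splitting off $n$ directions}. Choose $t_0$ with $\delta(t_0)\le\tau_0$, and put $t_k:=t_0+k\tau_0$. Let $H_k$ be the $L^2$ space of $\R^n$-valued functions for the following measure: a unit mass at $t_k$ plus $\beta$ times Lebesgue measure on $[t_k-\delta(t_k),t_k]$. The constants form an $n$-dimensional subspace of $H_k$, and
$$
Q(t_k)=\|z\|_{H_k}^2=A_k+E_k,
$$
where $A_k$ and $E_k$ are the squared norms of the projections of $z$ onto this subspace and its orthogonal complement. From \eqref{diss} and $\lambda\tau_0\le1/2$ we obtain
$$
\int_{t_k}^{t_{k+1}}\la\nu,z\ra\,dt+\Big(\int_{t_k}^{t_{k+1}}\|\psi\|\,dt\Big)^2\le\frac12\big(Q(t_k)-Q(t_{k+1})\big).
$$
Compare $z$ in $H_{k+1}$ with the constant $z(t_{k+1})$. Lemma~\ref{osc} and \eqref{tau0} give
$$
E_{k+1}\le b\tau_0\max_{[t_k,t_{k+1}]}\|z-z(t_{k+1})\|^2\le2\Theta b\tau_0\big(Q(t_k)-Q(t_{k+1})\big)\le\tfrac15\big(Q(t_k)-Q(t_{k+1})\big).
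$$
This means that $A_{k+1}+6E_{k+1}\le A_k+E_k$. Put $p_k:=e^{2\lambda t_k}A_k$, $q_k:=6e^{2\lambda t_k}E_k$, and $\Lambda:=e^{\lambda\tau_0}$. Since $\Lambda^2<3$, we arrive at
\begin{equation}\label{half}
p_{k+1}+q_{k+1}\le\Lambda^2p_k+\tfrac12q_k.
\end{equation}
Both projections are linear, so $p_k$ and $q_k$ are squared distances of the form required in Lemma~\ref{count}.

{\bf Step~3:} {\em Counting}. Take the initial classes so small that $p_0+q_0\le\e^2/6$ within each of them, and let $K$ be the first index with $t_K\ge T$. Iterating \eqref{half} gives
$$
p_k+q_k\le\e^2/6+6\max_{j<K}p_j\quad\mbox{for }k\le K.
$$
By \eqref{diss}, we also have $\|x(t)-x'(t)\|^2\le e^{2\lambda t}Q(t_k)\le3(p_k+q_k)$ on $[t_k,t_{k+1}]$. Hence two members of one class that are $\e$-separated on $[0,T]$ satisfy $\max_{j<K}p_j\ge\e^2/36$. Lemma~\ref{count} now yields $h(g,u)\le n\tau_0^{-1}\log\Lambda=n\lambda$. \h

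When the delay dies out, one dimension is lost. An undelayed trajectory either almost avoids the boundary, and can then be traced backward in time, or it can be restarted from an $(n-1)$-dimensional set. The selection of a common time in Step~2 below has a counterpart in \cite{X}.

\begin{theor}\label{zero}
If $C$ is the polytope \eqref{poly} and $\tau=0$, then $h(g,u)\le(n-1)(a+b)$ for every control.
\end{theor}
{\bf Proof}. Put $L:=a+b$, let $G>0$ be as in Theorem~\ref{general}, and consider the undelayed process
\begin{equation}\label{undel}
-\dot y\in N_C(y)+g\big(t,y,y,u(t)\big).
\end{equation}
Its normal component is bounded by $G$ and vanishes in the interior of $C$. By the monotonicity of $N_C$, any two solutions satisfy
\begin{equation}\label{forward}
\|y(t)-y'(t)\|\le e^{L(t-s)}\|y(s)-y'(s)\|\quad\mbox{for }t\ge s.
\end{equation}
Let $S_0(T,\e)$ be the largest size of an $\e$-separated family of solutions to \eqref{undel} on any interval of length $T$. It is finite by \eqref{forward} and nondecreasing in $T$. We first prove that
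\begin{equation}\label{claim}
\limsup_{T\to\infty}\frac1T\log S_0(T,\e)\le(n-1)L.
\end{equation}

{\bf Step~1:} {\em The case $n=1$}. Solutions that meet coincide afterwards, so a separated family is totally ordered. The difference of two neighbors is nonnegative, $4G$-Lipschitz, and somewhere larger than $\e$. For $T\ge1$ its integral is thus at least some $c(\e,G)>0$. These integrals add up to at most $T\,{\rm diam}\,C$, so $S_0(T,\e)$ grows at most linearly.

{\bf Step~2:} {\em The case $n\ge2$}. There is $c=c(C,\e)\ge1$ with the following two properties for every $A\ge1$. The set $C$ splits into at most $cA^n$ cells of diameter at most $\e/(2A)$. Any subset of $\partial C$ whose points are more than $\e/A$ apart has at most $cA^{n-1}$ elements.

Fix $P>0$, and consider an $\e$-separated family on an interval made of $K$ windows of length $P$. Call a window {\em free} for $y$ if the time that $y$ spends on $\partial C$ during it is at most $\theta:=\e e^{-LP/2}/(4G)$. Suppose that a window with midpoint $s$ is free for both $y$ and $y'$. Gronwall's inequality, applied forward and backward from $s$, gives on this window
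$$
\|y(t)-y'(t)\|\le e^{LP/2}\big(\|y(s)-y'(s)\|+2G\theta\big).
$$
The right-hand side is at most $\e$ if $y(s)$ and $y'(s)$ share a cell of the partition with $A=e^{LP/2}$. Since $n/2\le n-1$, this partition has at most $M:=ce^{(n-1)LP}$ cells. In particular, at most $M^K$ members of the family have only free windows.

Divide the other members into groups according to three data: the number $k<K$ of windows preceding the first nonfree one, the cells visited at the midpoints of these $k$ windows, and the cell of the partition with $A=e^{LP}$ occupied at the start of the nonfree window. For each $k$ there are at most $M^kce^{nLP}$ groups. By the last estimate and \eqref{forward}, the members of a group stay within $\e$ of each other until the end of the nonfree window.

By Fubini's theorem, there is a time in this window at which at least the fraction $\theta/P$ of the group lies on $\partial C$. These members become separated later, so by \eqref{forward} their positions at that time are more than $\e e^{-L(K-k)P}$ apart. Thus the group has at most $(P/\theta)ce^{(n-1)L(K-k)P}$ members. Summing over all groups, we obtain
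$$
S_0(KP,\e)\le\big(1+Kc^2e^{nLP}P/\theta\big)\,c^Ke^{(n-1)LKP}.
$$
The upper limit in \eqref{claim} is therefore at most $(n-1)L+P^{-1}\log c$. Letting $P\to\infty$ proves \eqref{claim}.

{\bf Step~3:} {\em Returning to the delayed process}. Fix $T_1>0$ and choose $t_0$ with $bV\delta(t_0)T_1e^{LT_1}\le\e$. On each interval $[t_0+iT_1,t_0+(i+1)T_1]$, select an $\e$-separated family of solutions to \eqref{undel} of the largest size. By monotonicity and Gronwall's inequality, any $x\in\mathcal T_R$ stays on this interval within $\e$ of the solution to \eqref{undel} with the same starting point. Hence it stays within $2\e$ of a selected solution. Trajectories that share an initial class and all these selected solutions are not $4\e$-separated. Thus
$$
\limsup_{T\to\infty}\frac1T\log S(T,4\e,R)\le\frac1{T_1}\log S_0(T_1,\e).
$$
We conclude by letting $T_1\to\infty$ and using \eqref{claim}. \h

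\section{Extremal Controlled Sweeping Processes}

We now construct controls that make ($\mathcal P$) iterate a folding map exactly. The zigzag function $F_N(s):={\rm dist}(Ns,2\Z)$ is $N$-Lipschitz and maps $[0,1]$ onto itself with $N$ full branches, so its topological entropy is $\log N$; see \cite{KH}. On a $j$-dimensional cube $B$, identified with $[0,1]^j$ by a similarity, let $\Phi_N\colon B\to B$ act by $F_N$ in each coordinate. This map is $N$-Lipschitz and has entropy $j\log N$. Suppose that there are times $s_0<s_1<\cdots$ such that the trajectories with constant histories $\xi\in B$ satisfy $x(s_k)=\Phi_N^k(\xi)$. Separated orbits then give separated trajectories, and so
\begin{equation}\label{cycle}
h(g,u)\ge\frac{j\log N}{\sup_k(s_{k+1}-s_k)}.
\end{equation}

\begin{lema}\label{amp}
For each $\lambda'\in(0,\lambda(\tau))$ there is $s_0\ge0$ such that, for all $s\ge s_0$, the solution of
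$$
\dot\alpha=a\alpha+b\alpha_\delta\;\mbox{ for }t\ge s,\qquad\alpha=1\;\mbox{ on }[s-\Delta,s]
$$
increases on $[s,\infty)$ and reaches any level $A\ge1$ within time $(\log A)/\lambda'$. For a constant delay, one can take $s_0=0$.
\end{lema}
{\bf Proof}. Since $\lambda'<a+be^{-\lambda'\tau}$, there is $s_0$ with $\lambda'\le a+be^{-\lambda'\delta(t)}$ for $t\ge s_0$. The function $\omega(t):=e^{\lambda'(t-s)}-\alpha(t)$ is nonpositive on $[s-\Delta,s]$ and satisfies $\dot\omega\le a\omega+b\omega_\delta$ afterwards. Gronwall's inequality for the running maximum of its positive part gives $\omega\le0$. This proves the time bound and also shows that $\dot\alpha>0$. \h

A single system with four control values serves all delays with a positive limit.

\begin{theor}\label{lower}
For the polytope \eqref{poly} and any $a,b>0$, there are a four-point set $U$ and a time-independent mapping $g$ satisfying {\rm(H1)} such that $\sup_uh(g,u)\ge n\lambda(\tau)$ for every delay satisfying {\rm(H2)} with $\tau>0$. It suffices to use piecewise constant controls, which are periodic when the delay is constant.
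\end{theor}
{\bf Proof}. {\bf Step~1:} {\em Construction of the system}. Place the origin at a vertex of $C$. There are $p\in\R^n$ and $c>0$ with $\la p,x\ra\ge c\|x\|$ on $C$. Take a closed $n$-dimensional cube $B\subset C\setminus\{0\}$ and numbers $r_1,r_2$ with $0<r_1\le\|x\|\le r_2$ on $B$. For integers $N\ge3r_2/r_1$, consider the cubes $B_N:=(r_1/(2r_2))^NB\subset C$, and define $w:=(b/N)\Phi_N$ on $B_N$.

On each $B_N$ the mapping $w$ is $b$-Lipschitz and satisfies $\|w(y)\|\le b\|y\|/3$. If $y\in B_N$ and $y'\in B_{N'}$ with $N'>N$, then $\|y'\|\le\|y\|/2$, whence
$$
\|w(y)-w(y')\|\le\tfrac b3\big(\|y\|+\|y'\|\big)\le b\|y-y'\|.
$$
By Kirszbraun's theorem, $w$ has a $b$-Lipschitz extension to $\R^n$. Put $U:=\{0,1,2,3\}$ and
$$
g(x,y,0):=0,\qquad g(x,y,1):=p,\qquad g(x,y,2):=-w(y),\qquad g(x,y,3):=-ax-by.
$$

{\bf Step~2:} {\em One control cycle}. Fix $\lambda'$ and $s_0$ as in Lemma~\ref{amp}. Take $N$ so large that $A:=2N/(b\tau)\ge1$ and $\|\xi\|\le c\tau/2$ on $B_N$. Suppose that $x\equiv\xi\in B_N$ on $[s-\Delta,s]$ with $s\ge s_0$, and run the following phases.

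{\em Erasing}. Use $u=1$ for time $\tau/2$. Since $0\in C$, we have $\frac12\frac d{dt}\|x\|^2\le-\la p,x\ra\le-c\|x\|$. Hence $x(s+\tau/2)=0$.

{\em Writing}. Use $u=2$ for time $\tau/2$. Here $t-\delta(t)\in[s-\Delta,s]$, so the delayed state is still $\xi$. The arc $(t-s-\tau/2)w(\xi)$ lies on the segment $[0,\Phi_N(\xi)]\subset C$, and by uniqueness it is the trajectory. It ends at $\Phi_N(\xi)/A$.

{\em Amplifying}. Use $u=0$ for time $\Delta$, which makes the recent past constant. Then use $u=3$ until the function $\alpha$ of Lemma~\ref{amp}, started at that moment, reaches $A$. The trajectory is $\alpha(t)\Phi_N(\xi)/A$, which lies on the same segment. Finally, use $u=0$ for time $\Delta$.

Now $x\equiv\Phi_N(\xi)$ on an interval of length $\Delta$, so the cycle can be repeated. The switching times do not depend on $\xi$. Using $u=0$ on $[0,s_0]$ and then repeating the cycle, we get from \eqref{cycle} that
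$$
h(g,u)\ge\frac{n\log N}{\tau+2\Delta+(\lambda')^{-1}\log\big(2N/(b\tau)\big)}.
$$
Let $N\to\infty$ and then $\lambda'\uparrow\lambda(\tau)$. \h

When $\tau=0$, we store the data in the last coordinate instead of the past.

\begin{prop}\label{lowerzero}
If $C$ is the polytope \eqref{poly} and $\tau=0$, then $\mathcal H\ge(n-1)(a+b)$.
\end{prop}
{\bf Proof}. We may assume that $n\ge2$. Place the origin in the relative interior of a facet, and choose an orthonormal basis $e_1,\ldots,e_n$ and $\rho>0$ such that $C$ agrees with $\{x_n\ge0\}$ in the ball $\|x\|\le2\rho\sqrt n$. Put $B:=[0,\rho]^{n-1}\times\{0\}$ and $\chi(s):=(\rho/N)(1-F_N(s/\rho))$. The function $\chi$ is $1$-Lipschitz with values in $[0,\rho/N]$.

Start at $\xi\in B$ and fix $i<n$. Let $-g$ be successively the following fields, each of which is $a$-Lipschitz in $x$ and changes only the coordinates $x_i$ and $x_n$:
$$
\begin{array}{lll}
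\mbox{field}&\mbox{duration}&\mbox{final value of }(x_i,x_n)\\[2pt]
a\chi(x_i)e_n&1/a&\big(\xi_i,\;\chi(\xi_i)\big)\\[2pt]
a(x_ie_n-x_ne_i)\quad&\pi/(2a)\quad&\big(-\chi(\xi_i),\;\xi_i\big)\\[2pt]
N^{-1}e_i-e_n&\rho&\big((\rho/N)F_N(\xi_i/\rho),\;0\big).
\end{array}
$$
Throughout we have $\|x\|\le\rho\sqrt n$. The first two motions stay in $\{x_n\ge0\}$ without any normal force, and in the third one the facet stops $x_n$ at zero. Performing these motions for $i=1,\ldots,n-1$ takes $\xi$ to $\Phi_N(\xi)/N$ in a time independent of $N$. The amplifying phase of Theorem~\ref{lower} with $A=N$ then leads to $\Phi_N(\xi)$.

Labeling the finitely many fields used by the points of $U$ gives a mapping $g$ satisfying (H1). As before, we wait until time $s_0$ and then repeat the cycle. Each cycle lasts at most $c'+(\log N)/\lambda'$ with $c'$ independent of $N$. Apply \eqref{cycle} with $j=n-1$, let $N\to\infty$, and then let $\lambda'\uparrow\lambda(0)=a+b$. \h

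Combining Theorems~\ref{general}, \ref{small}, \ref{zero}, and \ref{lower} with Proposition~\ref{lowerzero} proves the main result.

\begin{theor}\label{main}
Let $C\subset\R^n$ be a fixed polytope with nonempty interior, let $a,b>0$, let $\delta$ satisfy {\rm(H2)}, and let $\tau_0$ be given by \eqref{tau0}. Then:

{\bf(i)} $\mathcal H=(n-1)(a+b)$ if $\tau=0$.

{\bf(ii)} $\mathcal H=n\lambda(\tau)$ if $0<\tau<\tau_0$.

{\bf(iii)} $n\lambda(\tau)\le\mathcal H\le n(a+b)$ for every $\tau>0$.
\end{theor}

In particular, $n(a+b)$ is the best delay-independent bound for convex sets. The discontinuity at $\tau=0$ already occurs for the single system of Theorem~\ref{lower}, with the supremum taken over controls only. For $n=1$, that system has zero entropy under every control if $\tau=0$, and entropy larger than $a$ under a suitable control if $\tau>0$.

\begin{rem}\label{large}
Some restriction on $\tau$ is necessary in (ii), because a long delay can store several states at once. Let $b\ge9a$, $\sigma:=3/b$, and $\delta\equiv\tau=\Delta:=(3M+2)\sigma$ with $M\in\mathbb N$. In the system of Theorem~\ref{lower}, replace $w$ by $(b/3)\Phi_3\circ\Pi_B$, where $B\subset C$ is now a cube on which $\|\xi\|\le c\sigma$. Use the controls $1,2,0$ periodically, each for time $\sigma$, and put $I_k:=[(3k+2)\sigma,(3k+3)\sigma]$.

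Prescribe arbitrary constant values $\xi_k\in B$ on $I_k$ for $k=-M-1,\ldots,-1$, and extend them to uniformly Lipschitz histories. The writing phase preceding $I_k$ reads exactly the interval $I_{k-M-1}$. Hence $x\equiv\xi_k:=\Phi_3(\xi_{k-M-1})$ on $I_k$ for $k\ge0$. The process thus carries $M+1$ independent orbits of $\Phi_3$, each advanced once in time $3(M+1)\sigma$. Therefore $\mathcal H\ge n(\log3)/(3\sigma)\ge na\log3$. This exceeds $n\lambda(\tau)$ for large $M$, since $\lambda(\tau)\to a$ as $\tau\to\infty$.
\end{rem}

\section{Autonomous Sweeping Processes in the Plane}

In the plane, the control can be replaced by motion along a closed curve. This shows that the conclusion of the Poincar\'e--Bendixson theorem fails for sweeping processes with arbitrarily small delay.

\begin{theor}\label{plane}
Let $C\subset\R^2$ be a compact convex polygon with nonempty interior, let $a,b,\e>0$, and let $\delta\equiv\tau>0$. There is a mapping $g=g(x,y)$, independent of time and control and satisfying {\rm(H1)}, for which the entropy of $(\mathcal P)$ exceeds $a-\e$. Moreover, some trajectory has an $\omega$-limit set that contains no equilibrium and is not a periodic orbit.
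\end{theor}
{\bf Proof}. {\bf Step~1:} {\em Construction of the perturbation}. Round off the corners of $\partial C$ to get a smooth closed convex curve $\Gamma\subset C$. Choose a smooth regular parametrization $\gamma\colon\R/\Z\to\Gamma$ such that $\gamma([0,1/4])$ lies in the relative interior of an edge of $C$, and let $\nu(\theta)$ be the inward unit normal. For small $\rho>0$, the formula $x=X(\theta,\eta):=\gamma(\theta)+\eta\nu(\theta)$, $0\le\eta\le\rho$, defines coordinates on an annulus in $C$. They are Lipschitz functions of $x$, uniformly in small $\rho$, and $\eta={\rm dist}(x,\Gamma)$.

Fix $a'\in(0,a)$ with $a'>a-\e$. For large $N$, put
$$
D:=\frac1{a'}\log\frac{4N}{b\tau}\ge1,\qquad P:=2\tau+D+1.
$$
Define $P$-periodic Lipschitz functions $u_1,u_2,u_3$ as follows. On $[0,P]$, the functions $u_1$ and $u_2$ are tents of height one supported on $[0,\tau/2]$ and $[\tau/2,\tau]$, so each has integral $\tau/4$. The function $u_3$ is a trapezoid of height one supported on $[\tau,\tau+D+1]$ with integral $D$. On the annulus, set
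$$
f_0(x):=\frac1P\,\partial_\theta X(\theta,\eta)+\Big(a'u_3(P\theta)\eta-\frac{4\rho}\tau u_1(P\theta)\Big)\nu(\theta),\qquad f_1(x):=u_2(P\theta)\nu(\theta).
$$
Since $\eta$ is $1$-Lipschitz and at most $\rho$, these mappings have Lipschitz constants at most $c_0/P+a'+c_1\rho$ and $c_1$, respectively. Here $c_0$ depends only on $\gamma$, and $c_1$ does not depend on $\rho$. Extend both mappings to $\R^2$ by Kirszbraun's theorem, and compose $f_1$ with the projection onto the unit disc. Finally, put
$$
g(x,y):=-f_0(x)-\frac{b\rho}N\,F_N\Big(\frac{{\rm dist}(y,\Gamma)}\rho\Big)f_1(x).
$$
This mapping is $b$-Lipschitz in $y$ and $\big(c_0/P+a'+(1+b)c_1\rho\big)$-Lipschitz in $x$. Choose $N\ge2$ so large that $c_0/P<a-a'$ and $(\log N)/P>a-\e$. Then choose $\rho$ so small that (H1) holds.

{\bf Step~2:} {\em The return map}. Take the history $\phi(t)=X(t/P,\xi)$ with $\xi\in[0,\rho]$. We exhibit the trajectory in the form $x(t)=X(t/P,\eta(t))$. On $[0,\tau/2]$ we have
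$$
\eta(t)=\max\Big\{0,\;\xi-\frac{4\rho}\tau\int_0^tu_1\,ds\Big\},
$$
because $t/P\le1/4$ and $N_C(\gamma(\theta))=-\R_+\nu(\theta)$ for $\theta\in[0,1/4]$. In particular, $\eta(\tau/2)=0$. No normal force is needed during the rest of the period. On $[\tau/2,\tau]$ the delayed point is at distance $\xi$ from $\Gamma$, so
$$
\eta(\tau)=\frac{b\tau}{4N}\,\rho F_N(\xi/\rho).
$$
On $[\tau,P-\tau]$ this value is multiplied by $e^{a'D}=4N/(b\tau)$. Hence $\eta\equiv\rho F_N(\xi/\rho)$ on $[P-\tau,P]$, and the arc has stayed in the annulus.

By induction, $x(kP)=X\big(0,\rho F_N^k(\xi/\rho)\big)$, so the entropy is at least $(\log N)/P>a-\e$. Now take $\xi/\rho$ with a dense $F_N$-orbit. On every limiting solution $\theta$ advances with speed $1/P$, which excludes equilibria. The limiting solutions cross $\theta=0$ at every value $\eta\in[0,\rho]$, so they do not form one periodic orbit. \h

\section{Conclusions}

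For a fixed polytope, we have found the supremum of the entropy of ($\mathcal P$) for all Lipschitz nonincreasing delays whose limit is below $\tau_0$. It depends on the delay only through this limit and is discontinuous at zero. Thus a small delay, although it changes trajectories little on bounded intervals, can change the exponential rate at which the number of required approximating trajectories grows.

Several questions remain open. The threshold \eqref{tau0} is not optimized. For larger delays we have only the bounds of Theorem~\ref{main}(iii) and Remark~\ref{large}. We also do not know whether Theorem~\ref{small} holds for general convex sets, since Lemma~\ref{osc} uses the finiteness of the set of facets.

\end{document}
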